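# The approximability of the hyper-rectangular clustering problem with axis-parallel clusters and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of covering all but $q$ of $n$ points in $\mathbb{R}^d$ by $p$ axis-parallel boxes of minimum total span, when $d$, $p$, and $q$ are part of the input. We give a randomized $(1+\varepsilon)$-approximation that respects both $p$ and $q$ and runs in time $(1+1/\varepsilon)^{O(d)}$ times a fixed polynomial. In arbitrary dimension, we round a compact linear relaxation in polynomial time to a solution with at most $\alpha$ times the optimal span, $\lceil\beta p\rceil$ clusters, and $\gamma q$ outliers, whenever $1/\alpha+1/\min\{\beta,\gamma\}\le1$. Assuming the Small Set Expansion Hypothesis and P $\ne$ NP, no other constants can be attained. Finally, when $p$ and $q$ must be respected, the best ratio attainable in randomized polynomial time equals that of the minimum $k$-union problem up to a factor $O(\log^2n)$. This gives a randomized $O(n^{1/4+\varepsilon})$-approximation.

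KEYWORDS: clustering, linear programming, approximation schemes, hardness of approximation

## 1 Introduction

Let $x^1,\dots,x^n$ be rational points in $\mathbb{R}^d$, not necessarily distinct, which we identify with their indices. The *span* of a nonempty set $C$ of points is
$$\operatorname{span}(C)=\sum_{t=1}^d\Big(\max_{i\in C}x^i_t-\min_{i\in C}x^i_t\Big),$$
the sum of the side lengths of its bounding box. A *clustering* is a family of pairwise disjoint nonempty sets of points. Its span is the sum of the spans of its clusters, and its *outliers* are the points that it leaves uncovered. The *hyper-rectangular clustering problem with axis-parallel clusters and outliers* asks for a clustering of minimum span among those with at most $p$ clusters and at most $q$ outliers. We call these clusterings *feasible* and denote the minimum by OPT.

Boxes are attractive as clusters because each one is described by a range for every attribute [1]. In [12], Marenco proves that the problem is NP-hard and develops a branch and cut procedure. A branch and price algorithm is presented in [4], and an exact method for $q=0$ in [5]. In [15], Niu, Dey, Günlük, and Lee study the choice of a single box with rewards on the points. They solve this problem in polynomial time by fixing an anchor point, give a compact extended formulation, and find a laminar structure in its facets.

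The closing section of [12] notes that large instances may be beyond exact methods, and proposes heuristics based on linear relaxations. In this work we ask what such methods, or any others, can guarantee. The only earlier guarantee that we know in arbitrary dimension is indirect. The $\ell_\infty$-diameter of $C$ lies between $\operatorname{span}(C)/d$ and $\operatorname{span}(C)$, so the recent 2-approximation for the sum of diameters with outliers [6] gives ratio $2d$. The algorithms for the sum of radii [6, 7] also lose a factor depending on $d$ when applied to spans.

We prove three results.

- **An approximation scheme (Theorem 6).** For every $\varepsilon>0$, a randomized algorithm finds a feasible clustering of span at most $(1+\varepsilon)\mathrm{OPT}$ in time $(1+1/\varepsilon)^{O(d)}L^{O(1)}$, where $L$ is the input length. There is no restriction on $p$ or $q$. For fixed $\varepsilon$, this time is polynomial up to dimension $O(\log n)$.
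- **The exact tradeoff with the budgets (Theorems 2 and 4).** An *$(\alpha,\beta,\gamma)$-approximation* returns a clustering with span at most $\alpha\,\mathrm{OPT}$, at most $\lceil\beta p\rceil$ clusters, and at most $\gamma q$ outliers. One exists in polynomial time, in arbitrary dimension, if $1/\alpha+1/\min\{\beta,\gamma\}\le1$. Under the Small Set Expansion Hypothesis and P $\neq$ NP, this condition is also necessary.
- **An equivalence (Theorems 1 and 7).** With exact budgets and arbitrary dimension, the problem has the same randomized approximability as minimum $k$-union, up to a factor $O(\log^2n)$.

The first two results rest on one structural fact: the set packing relaxation has a laminar optimal solution in which at most two sets cause all the fractionality. The tools behind this fact are classical, namely level sets [10], uncrossing, and counting tight constraints at a vertex [9]. Submodularity is also known to make partitioning tractable when the number of clusters is penalized instead of bounded [14]. The difficulty here is to meet two budgets at once. Our scheme does so by cutting the instance at random, until every piece is either small enough to absorb the rounding error or nearly optimal as a single cluster.

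The paper is organized as follows. Section 2 contains the lower bounds. Section 3 studies the linear relaxation and its rounding. Section 4 presents the approximation scheme, and Section 5 the reduction to minimum $k$-union. Section 6 lists some open questions.

We write $[m]=\{1,\dots,m\}$ and assume $1\le p\le n$ and $0\le q<n$. In our algorithms the coordinates are scaled to be integers. A *gap* $g$ consists of a coordinate $t$ and two consecutive values $a<b$ of $\{x^i_t:i\in[n]\}$. Its *length* is $\ell_g=b-a$, and its *sides* are $\{i:x^i_t\le a\}$ and $\{i:x^i_t\ge b\}$. It *splits* every set that meets both sides. There are fewer than $nd$ gaps, and
$$\operatorname{span}(C)=\sum_{g\text{ splits }C}\ell_g. \tag{1}$$

## 2 Computational complexity

Given sets $S_1,\dots,S_n\subseteq E$, possibly repeated, and an integer $k$, the *minimum $k$-union problem* asks for $k$ of the sets whose union is smallest. The NP-hardness proof in [12] uses incidence vectors as points. We multiply such vectors by hash functions, so that even two equal sets are expensive to put together.

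**Lemma 1** *Fix an integer $r\ge1$. Given $S_1,\dots,S_n\subseteq E$, we can construct in polynomial time $n$ points with the following properties.*

*(a) $\operatorname{span}(C)\le|\bigcup_{i\in C}S_i|$ for every nonempty $C\subseteq[n]$.*

*(b) Given a clustering, call $e\in E$ paid if there are $r$ disjoint pairs $\{i,j\}$, each contained in a cluster and each satisfying $e\in S_i\cup S_j$. The span of the clustering is at least $1-2^{-r}$ times the number of paid elements.*

Proof. Identify $[n]$ with a subset of a field of characteristic two and order at most $2n$. For each polynomial of degree less than $2r$ over this field, let $h(i)$ be the first bit of its value at $i$. This defines a family $H$ of at most $(2n)^{2r}$ functions. For a uniform $h\in H$, the values at any $2r$ distinct indices are independent fair bits.

Take one coordinate for each $(e,h)\in E\times H$. Set $x^i_{(e,h)}=h(i)/|H|$ if $e\in S_i$, and $x^i_{(e,h)}=0$ otherwise. Property (a) is immediate. If $e$ is paid and $h$ is uniform, then each of its $r$ pairs differs in the coordinate $(e,h)$ with probability $1/2$, independently of the other pairs. The coordinates associated with $e$ therefore contribute at least $1-2^{-r}$ to the span. □

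**Theorem 1** *A polynomial-time $\rho(n)$-approximation for the clustering problem, even one restricted to $p=1$ or to $q=0$, yields a polynomial-time $2\rho(n)$-approximation for minimum $k$-union with $n$ sets.*

Proof. Assume $k\ge2$. Apply Lemma 1 with $r=1$, and take $(p,q)=(1,n-k)$ or $(p,q)=(n-k+1,0)$. By (a), OPT is at most the size of the smallest union. Every feasible clustering has at least $k$ points in clusters of size two or more. By (b), the union of their sets has size at most twice the span of the clustering. □

The *Small Set Expansion Hypothesis* (SSEH) [16] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following problem is NP-hard. Given a regular weighted graph, decide whether some set with a $\delta$ fraction of the vertices has edge expansion at most $\eta$, or every such set has edge expansion at least $1-\eta$. We use it only through the following result of Manurangsi [11, Lemma 9].

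*Under SSEH, for every $\delta>0$ it is NP-hard to distinguish bipartite graphs with $N$ vertices per side that contain $K_{(1/2-\delta)N,(1/2-\delta)N}$ from those that contain no $K_{\delta N,\delta N}$.*

We first replace $1/2$ by other proportions.

**Lemma 2** *Assume SSEH, and fix $\eta>0$ and a dyadic rational $a\in(0,1)$. Given $S_1,\dots,S_n\subseteq E$, it is NP-hard to distinguish the following cases.*

*(i) Some subfamily of at least $(a-\eta)n$ sets has a union of size at most $(a+\eta)|E|$.*

*(ii) Every subfamily of at least $\eta n$ sets has a union of size at least $(1-\eta)|E|$.*

Proof. Write $a=j/2^s$, let $\delta=\eta/s$, and let $V$ and $W$ be the sides of a graph as above. Take $E=W^s$. For $v\in V^s$, let $S_v$ consist of all $w\in W^s$ such that $v_h$ and $w_h$ are nonadjacent for every $h\in[s]$.

Suppose that $A\subseteq V$ and $B\subseteq W$ induce a complete bipartite graph and have density at least $1/2-\delta$. Let $\mathcal U$ consist of $j$ subsets of $[s]$ of largest cardinality, so that $\mathcal U$ is closed under supersets. Define
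$$V'=\{v:\{h:v_h\in A\}\in\mathcal U\},\qquad W'=\{w:\{h:w_h\notin B\}\notin\mathcal U\}.$$
If $v\in V'$ and $w\in W'$, then $v_h\in A$ and $w_h\in B$ for some $h$, so $w\notin S_v$. Membership in $V'$ and in $W'$ is an increasing function of the bits $[v_h\in A]$ and $[w_h\in B]$, respectively. For fair bits these events have probabilities $a$ and $1-a$. Hence $V'$ and $W'$ have densities at least $a-s\delta$ and $1-a-s\delta$, and (i) holds.

Suppose now that the graph contains no $K_{\delta N,\delta N}$. We show by induction on $s$ that any $V'\subseteq V^s$ and $W'\subseteq W^s$ of density at least $s\delta$ contain $v$ and $w$ with $w\in S_v$. For $s=1$ this is the assumption. For $s>1$, the first coordinates whose fibers in $V'$ have density at least $(s-1)\delta$ form a set of density at least $\delta$, and the same holds for $W'$. Choose a nonadjacent pair from these two sets and apply the induction hypothesis to their fibers. Taking $W'$ to be the complement of $\bigcup_{v\in V'}S_v$ now gives (ii). □

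**Theorem 2** *Assume SSEH and P $\neq$ NP. If the constants $\alpha,\beta,\gamma\ge1$ satisfy $1/\alpha+1/\min\{\beta,\gamma\}>1$, then there is no polynomial-time $(\alpha,\beta,\gamma)$-approximation in arbitrary dimension.*

Proof. Let $b=\min\{\beta,\gamma\}$ and choose a dyadic $a$ with $1-1/b<a<1/\alpha$. Choose $\kappa>0$ such that $\alpha a$ and $b(1-a)$ are both less than $1-\kappa$, and then an integer $r$ with $2^{-r}\le\kappa/2$. Finally, choose $\eta\in(0,a)$ such that
$$\alpha(a+\eta)<1-\kappa,\qquad b(1-a+\eta)<1-\kappa,\qquad 4r\eta\le\kappa .$$
Apply Lemma 1 to an instance from Lemma 2, where we may assume that $n$ is large. Let $k=\lceil(a-\eta)n\rceil$. Take $(p,q)=(n-k+1,0)$ if $b=\beta$, and $(p,q)=(1,n-k)$ otherwise. Let $\mathcal C$ be the output of an $(\alpha,\beta,\gamma)$-approximation.

In case (i) we have $\mathrm{OPT}\le(a+\eta)|E|$, so $\operatorname{span}(\mathcal C)<(1-\kappa)|E|$.

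Consider case (ii). The numbers of clusters and outliers of $\mathcal C$ add up to at most $b(n-k)+\beta+1\le(1-\kappa)n$. Thus $\sum_{C\in\mathcal C}(|C|-1)\ge\kappa n$, and the clusters contain at least $\kappa n/2\ge2r\eta n$ disjoint pairs. Divide these pairs into $r$ groups of at least $\eta n$ pairs each. The sets in each group cover all but at most $\eta|E|$ elements, and an element covered by every group is paid. Therefore
$$\operatorname{span}(\mathcal C)\ge(1-2^{-r})(1-r\eta)|E|\ge(1-\kappa)|E|,$$
and the algorithm distinguishes the two cases. □

The last result of this section explains why $d$ appears in the exponent of $1/\varepsilon$ in our scheme.

**Proposition 1** *Deciding whether a graph on $N$ vertices has a $k$-clique reduces to at most $kN$ calls to a $(1+\varepsilon)$-approximation, with $\varepsilon=1/(kN+1)$, $d=k$, $p=1$, and $n=O(k^2N^2)$.*

Proof. Let the vertex set be $[N]$ and assume $k\ge2$. For $u,v\in\{0,\dots,N\}$, set $A(u,v)=1$ if $u$ and $v$ are adjacent vertices, and $A(u,v)=0$ otherwise. Build a multiset $Z$ as follows, where $\mathbf e_t$ denotes a unit vector. For $t\in[k]$ and $u\in[N]$, take $2u-1$ copies of $u\mathbf e_t$. For $s<t$ and $u,v\in[N]$, take
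$$2+A(u,v)-A(u-1,v)-A(u,v-1)+A(u-1,v-1)\ \ge\ 0$$
copies of $u\mathbf e_s+v\mathbf e_t$. By telescoping, for $r\in\{0,\dots,N\}^k$ the box $[0,r]$ contains exactly $(\sum_tr_t)^2+\sum_{s<t}A(r_s,r_t)$ points of $Z$. Add $|Z|+1$ copies of the origin.

For $T\in[kN]$, set $q=|Z|-T^2-\binom k2$, skipping the values of $T$ for which this is negative. Every feasible cluster contains the origin. Hence $\mathrm{OPT}\le T$ if and only if some box $[0,r]$ with $\sum_tr_t\le T$ contains at least $T^2+\binom k2$ points of $Z$. This happens exactly when $r_1,\dots,r_k$ form a clique with sum $T$. Spans are integers and $(1+\varepsilon)T<T+1$, so one call decides whether $\mathrm{OPT}\le T$. □

In particular, a scheme with running time $F(d)(L/\varepsilon)^{o(d)}$ would find $k$-cliques in time $F(k)N^{o(k)}$. A deterministic scheme with a constant exponent and computable $F$ would imply FPT = W[1].

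## 3 Linear programming formulation

With one variable $y_C$ for every nonempty $C\subseteq[n]$, the set packing relaxation is
$$\begin{aligned}
\min\ &\textstyle\sum_C\operatorname{span}(C)\,y_C&&&&(2)\\
\text{s.t. }&\textstyle\sum_{C\ni i}y_C\le1&&\forall i\in[n],&&(3)\\
&\textstyle\sum_Cy_C\le p,\qquad\sum_C|C|\,y_C\ge n-q,&&&&(4)\\
&y\ge0.&&&&(5)
\end{aligned}$$
We denote its value by LP, so $\mathrm{LP}\le\mathrm{OPT}$.

Anchoring as in [15] gives a compact version. For $j\le i$, the variable $z_{ij}$ indicates that $i$ belongs to a cluster whose smallest index is $j$. The variable $w_{gj}$ indicates that the gap $g$ splits this cluster.
$$\begin{aligned}
\min\ &\textstyle\sum_{g,j}\ell_gw_{gj}&&&&(6)\\
\text{s.t. }&\textstyle\sum_{j\le i}z_{ij}\le1&&\forall i\in[n],&&(7)\\
&z_{ij}\le z_{jj}&&\forall j\le i,&&(8)\\
&z_{ij}\le w_{gj}&&\forall j\le i,\ g\text{ splitting }\{i,j\},&&(9)\\
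&\textstyle\sum_jz_{jj}\le p,\quad\sum_{i}\sum_{j\le i}z_{ij}\ge n-q,\quad z,w\ge0.&&&&(10)
\end{aligned}$$

A family of sets is *laminar* if any two members are nested or disjoint. For a set $S$ in the support of a feasible $y$, define $u_S=\sum_{C\supseteq S}y_C$, which is at most 1. We call $S$ *full* if $u_S=1$, and *loose* otherwise.

**Theorem 3** *An optimal solution of (2)–(5) with laminar support and at most two loose sets can be computed in polynomial time.*

Proof. Let $v\in\mathbb{R}^n_+$ have $v_j$ as a largest entry. The *chain of $v$* gives each set $C$ a weight equal to the measure of the $\tau\in(0,v_j]$ with $\{i:v_i\ge\tau\}=C$. It is supported on at most $n$ nested sets, all containing $j$. Its total weight is $v_j$, and it covers each $i$ with weight $v_i$. By (1), its cost is
$$\sum_g\ell_g\max\{v_i:g\text{ splits }\{i,j\}\}, \tag{11}$$
where an empty maximum is zero.

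**Claim 1: an optimal $y$ with at most $n^2$ nonzero entries can be computed.** Given a feasible $y$, let $z_{ij}$ be the weight of the sets with smallest index $j$ that contain $i$. Let $w_{gj}$ be the weight of the sets with smallest index $j$ that are split by $g$. This solves (7)–(10) at the same cost. Conversely, given $(z,w)$, add up the chains of the vectors $(z_{ij})_{i\in[n]}$ for $j\in[n]$, taking $z_{ij}=0$ for $i<j$. The result satisfies (3)–(5), and it costs no more by (9) and (11). So it suffices to solve (6)–(10). ◇

**Claim 2: the support can be made laminar.** For $j=1,\dots,n$ in turn, replace the sets containing $j$ by the chain of $v=\sum_{C\ni j}y_C\mathbf 1_C$. This preserves the left-hand sides of (3) and (4). It does not increase the cost: if $g$ splits $\{i,j\}$, then $g$ splits old sets of total weight at least $v_i$, so the old cost is at least (11).

After step $i$, the sets containing $i$ are nested. We check that a later step $j$ preserves this property. If no set contains both $i$ and $j$, then the sets containing $i$ do not change. Otherwise, let $M$ be the smallest set containing both. The sets containing $i$ but not $j$ are subsets of $M$, and they do not change. Every old set containing $i$ and $j$ contains $M$, so $v_h\ge v_i$ for all $h\in M$. Hence every new set containing $i$ contains $M$. The new sets are nested, so the property persists.

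After $n$ steps the support is laminar. Each step adds at most $n$ sets, and a common denominator of the weights remains valid throughout. ◇

Now keep only the variables in this laminar family, and compute an optimal vertex $y$ of the resulting program. Let $\mathcal S$ be its support. The values $(y_S)_{S\in\mathcal S}$ are determined by the tight constraints among (3) and (4). A tight constraint (3) reads $u_S=1$, where $S$ is the smallest member of $\mathcal S$ containing $i$. Hence $|\mathcal S|$ is at most the number of full sets plus two. □

For this solution and $\tau\in(0,1]$, define the *threshold clustering*
$$\mathcal C(\tau)=\{S\in\mathcal S:u_S-y_S<\tau\le u_S\}.$$
The intervals $(u_S-y_S,u_S]$ of the sets containing a point $i$ partition $(0,\sum_{C\ni i}y_C]$. Thus $\mathcal C(\tau)$ is a clustering, and it covers $i$ exactly when $\tau\le\sum_{C\ni i}y_C$. It changes only at the values $u_S$ of loose sets, so there are at most three threshold clusterings. For a uniform $\tau$ we have $\Pr[S\in\mathcal C(\tau)]=y_S$, and therefore
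$$\mathbb E[\operatorname{span}(\mathcal C(\tau))]=\mathrm{LP},\qquad\mathbb E|\mathcal C(\tau)|\le p,\qquad\mathbb E[\text{outliers of }\mathcal C(\tau)]\le q. \tag{12}$$

Averaging in (12) gives a $(3,3,3)$-approximation. The laminar structure gives the better triple $(2,2,2)$, and more generally the following.

**Theorem 4** *Let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta\le1$. One of the threshold clusterings has span at most $\alpha\,\mathrm{LP}$, at most $\lceil\beta p\rceil$ clusters, and at most $\beta q$ outliers.*

Proof. By (12), some $\tau\in(0,1/\alpha]$ satisfies $\operatorname{span}(\mathcal C(\tau))\le\alpha\,\mathrm{LP}$. Each outlier $i$ of $\mathcal C(\tau)$ has $1-\sum_{C\ni i}y_C>1-\tau\ge1/\beta$. Over all points these nonnegative quantities add up to at most $q$, so there are at most $\beta q$ outliers.

Let $m$ be the number of clusters of $\mathcal C(\tau)$ that contain a full set, and let $m'$ be the number of the remaining ones. The latter are loose, so $m'\le2$. If $S\in\mathcal C(\tau)$ contains the full set $F$, then
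$$\sum_{F\subseteq C\subseteq S}y_C=1-(u_S-y_S)>1-\tau\ge1/\beta .$$
The clusters are disjoint, so (4) gives $m<\beta p$. If $m'\le1$, then $m+m'\le\lceil\beta p\rceil$.

If $m'=2$, then neither loose set contains a full set. Any proper superset in $\mathcal S$ of a full set would be loose, so every full set has weight 1. The loose sets have positive weight, hence $m\le p-1$. Thus $m+m'\le p+1\le\lceil\beta p\rceil$. □

**Corollary 1** *Assume SSEH and P $\ne$ NP, and let $\alpha,\beta,\gamma\ge1$ be rational constants. A polynomial-time $(\alpha,\beta,\gamma)$-approximation in arbitrary dimension exists if and only if $1/\alpha+1/\min\{\beta,\gamma\}\le1$. The "if" part needs no assumption.*

We now show that both budgets can be met exactly, at an additive cost that does not grow when many subinstances are combined.

**Definition 1** *The menu $\mathcal M(Y)$ of a nonempty $Y\subseteq[n]$ consists of the empty clustering, the clustering $\{Y\}$, and the threshold clusterings obtained by applying Theorem 3 to the points of $Y$, for all budgets $1\le p'\le|Y|$ and $0\le q'<|Y|$.*

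A menu can be computed in polynomial time. The next proof is a Shapley–Folkman type argument.

**Theorem 5** *Let $Y_1,\dots,Y_s$ be disjoint sets of span at most $B$, and let $\mathcal D_j$ be a clustering of $Y_j$ for $j\in[s]$. There exist $\mathcal D'_j\in\mathcal M(Y_j)$ that, in total, have no more clusters and no more outliers than the $\mathcal D_j$, and satisfy*
$$\sum_j\operatorname{span}(\mathcal D'_j)\le\sum_j\operatorname{span}(\mathcal D_j)+2B.$$

Proof. Let $\bar p$ and $\bar q$ be the total numbers of clusters and outliers of the $\mathcal D_j$. Consider the linear program that chooses a probability distribution on each menu. It minimizes the expected total span, subject to at most $\bar p$ clusters and at most $\bar q$ outliers in expectation. Applying (12) with the budgets used by each nonempty $\mathcal D_j$ shows that it is feasible, with value at most $\sum_j\operatorname{span}(\mathcal D_j)$.

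This program has $s+2$ constraints besides nonnegativity, so an optimal vertex has at most $s+2$ positive entries. Hence the set $J$ of indices whose distribution is not concentrated on one clustering satisfies $|J|\le2$. For $j\notin J$, let $\mathcal D'_j$ be the chosen clustering. Define the nonnegative integer $m=\bar p-\sum_{j\notin J}|\mathcal D'_j|$.

For $j\in J$, let $\pi_j$ be the probability that the clustering of $Y_j$ is nonempty. Then $\sum_{j\in J}\pi_j\le m$. The expected number of points covered in these sets is at most $\sum_{j\in J}\pi_j|Y_j|$, which is at most the total size of the $\min\{m,|J|\}$ largest of them. Take $\mathcal D'_j=\{Y_j\}$ for those largest sets, and the empty clustering for the other indices in $J$. Both budgets are respected, and these choices cost at most $2B$. □

## 4 An approximation scheme

To apply Theorem 5 we must cut the instance into pieces without cutting an optimal cluster. Recursive separation and dynamic programming have been used for the sum of radii [6, 7], together with the idea of replacing an expensive region by one cluster. We choose gaps in proportion to their lengths, as in the Mondrian process [17], and we analyze the sample in the manner of [3]. The menus let the recursion stop at scale $\varepsilon\,\mathrm{OPT}$, however many clusters lie below that scale. This is what keeps $d$ out of the exponent of $n$.

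Given $\varepsilon>0$, define
$$R=\max\{1,\varepsilon/20\},\quad\xi=\min\{1,\varepsilon/20\},\quad\eta=\xi^2/5,\quad K=\lceil49/\eta^2\rceil,\quad D=d+\lceil\ln4n\rceil .$$
Note that $4n\le e^{D-d}\le11n$. Algorithm 1 receives an estimate $U$ of OPT.

**Algorithm 1** One trial of the approximation scheme.

1. Mark each gap $g$ independently with probability $1-e^{-\lambda\ell_g}$, where $\lambda=D/(RU)$.
2. Partition the points into *cells*. Two points share a cell if no marked gap separates them.
3. If $\varepsilon<20$, then for each cell $Z$ of positive span, draw $KD$ gaps independently among those that split $Z$, with probabilities proportional to their lengths.
4. Consider all ways of recursively splitting each cell along its drawn gaps, stopping anywhere, and choosing a member of $\mathcal M(Y)$ for each resulting set $Y$. Return the best feasible clustering so obtained, or $\{[n]\}$ if there is none.

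**Theorem 6** *There is a randomized algorithm that, given an instance of length $L$ and $\varepsilon>0$, runs in time $(1+1/\varepsilon)^{O(d)}L^{O(1)}$ and returns a feasible clustering. With probability at least $1/2$, its span is at most $(1+\varepsilon)\mathrm{OPT}$. The implied constants are absolute.*

Proof. We can detect and solve the case $\mathrm{OPT}=0$ by taking the $p$ most frequent locations. Otherwise, we try every power of two between 1 and $2\operatorname{span}([n])$ as $U$. For each value we run $\lceil22ne^{d/R}\rceil$ trials, and we return the best result. For the analysis, fix an optimal clustering $\mathcal C^*$ and a value with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

**Claim 1: with probability at least $\frac34e^{-D/R}$, every cluster of $\mathcal C^*$ lies in a cell and every cell has span at most $5RU$.** Call a gap *blocked* if it splits a cluster of $\mathcal C^*$. The blocked gaps have total length at most $U$, so none is marked with probability at least $e^{-\lambda U}=e^{-D/R}$. Condition on this event, which does not affect the other gaps.

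Fix a point $i$. Walk from $x^i$ in each of the $2d$ coordinate directions, stopping before the first marked gap or when no gaps remain. Let $X_1,\dots,X_{2d}$ be the total lengths of the unblocked gaps traversed in these walks. They depend on disjoint sets of gaps, so they are independent. Moreover, $\Pr[X_h\ge s]\le e^{-\lambda s}$ for all $s\ge0$, which gives $\mathbb E[e^{\lambda X_h/2}]\le2$. By Markov's inequality,
$$\Pr\Big[\sum_hX_h\ge4RU\Big]\le4^de^{-2D}\le\frac1{4n}.$$
A gap that splits the cell of $i$ is traversed in one of the walks. By (1), this cell has span at most $U+\sum_hX_h$. A union bound over $i$ proves the claim. ◇

Assume from now on that the event in Claim 1 occurs. If $\varepsilon\ge20$, then Theorem 5 applied to the cells shows that the trial returns span at most
$$\mathrm{OPT}+10RU\le(1+\varepsilon)\mathrm{OPT}.$$
The next two claims treat the case $\varepsilon<20$, in which $R=1$.

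A *piece* of a cell $Z$ is a nonempty intersection of $Z$ with any number of sides of its drawn gaps. A gap is *free* for a set $Y$ if it splits $Y$ but splits no set $C\cap Y$ with $C\in\mathcal C^*$.

**Claim 2: with probability at least $3/4$, every piece whose free gaps have total length at least $\xi^2U$ has a free gap among those drawn for its cell.** Fix a cell $Z$ of positive span and let $m=KD$. Only the most restrictive side in each coordinate direction matters. Thus a piece is described by at most $2d$ pairs, each consisting of the index of a draw and a side. The number of descriptions is at most
$$\sum_{h\le2d}\binom{2m}h\le\Big(\frac{em}d\Big)^{2d}\le(eK)^{2d}e^{2(D-d)}\le(eK)^{2D}. \tag{13}$$

Fix a description and condition on the draws that it uses. This determines a set $Y\subseteq Z$ and its free gaps, all of which split $Z$. Suppose that their total length is at least $\xi^2U$. Since $\operatorname{span}(Z)\le5U$, each remaining draw is free for $Y$ with probability at least $\eta$. There are at least $(K-2)D$ remaining draws, so the claim fails in $Z$ with probability at most
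$$(eK)^{2D}e^{-\eta(K-2)D}\le e^{-D}\le\frac1{4n}.$$
The first inequality follows from $\eta K\ge7\sqrt K\ge5+2\ln K$ and $\eta\le1$. There are at most $n$ cells. ◇

**Claim 3: if the event in Claim 2 occurs, then the trial returns span at most $(1+\varepsilon)\mathrm{OPT}$.** Starting from the cells, split pieces along drawn free gaps for as long as possible. No cluster of $\mathcal C^*$ is ever split. For a final piece $Y$, let $W(Y)$ be the total span of the clusters of $\mathcal C^*$ inside $Y$. Every gap splitting $Y$ is free or splits one of these clusters, so
$$\operatorname{span}(Y)\le W(Y)+\xi^2U.$$

At most $1/\xi$ final pieces have $W(Y)\ge\xi U$. Each of them contains a cluster of $\mathcal C^*$. Replacing its clusters by $\{Y\}\in\mathcal M(Y)$ therefore increases neither the number of clusters nor the number of outliers. These replacements add at most $\xi U$ to the span.

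All other final pieces have span at most $2\xi U$. Theorem 5 replaces their clusterings by members of their menus, within the same budgets, and adds at most $4\xi U$. The resulting feasible clustering is considered in step 4, and its span is at most $\mathrm{OPT}+5\xi U\le(1+\varepsilon)\mathrm{OPT}$. ◇

A trial thus succeeds with probability at least $\frac9{16}e^{-D/R}\ge e^{-d/R}/(22n)$. Some trial succeeds with probability at least $1-1/e$. The margin over $1/2$ allows all sampling probabilities to be rounded to polynomially many bits.

It remains to implement step 4. For a piece $Y$, let $F_Y(a,b)$ be the least span obtainable from $Y$ by splitting and choosing from menus, with at most $a$ clusters and at most $b$ outliers. It is the minimum of two kinds of values:

- the spans of the members of $\mathcal M(Y)$ within these budgets;
- the sums $F_{Y'}(a',b')+F_{Y''}(a-a',b-b')$, where a drawn gap splits $Y$ into $Y'$ and $Y''$, $0\le a'\le a$, and $0\le b'\le b$.

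The tables of the cells are combined one at a time by the same addition of budgets. Each piece takes polynomial time.

If $\varepsilon\ge20$, the only pieces are the cells, and $e^{d/R}=e^{20d/\varepsilon}\le(1+1/\varepsilon)^{40d}$. If $\varepsilon<20$, each cell has at most $(eK)^{2d}(11n)^2$ pieces by (13), and $K=O(\varepsilon^{-4})$. In this case $1+1/\varepsilon>1.05$, so factors $2^{O(d)}$ are absorbed as well. In both cases the total time is $(1+1/\varepsilon)^{O(d)}L^{O(1)}$. □

Taking $\varepsilon$ to be constant, or $\varepsilon=d/\ln n$, gives the following.

**Corollary 2** *The problem has a randomized polynomial-time approximation scheme for $d=O(\log n)$. In arbitrary dimension, it has a randomized polynomial-time $(1+d/\ln n)$-approximation.*

## 5 A reduction to a single cluster

We now prove a converse of Theorem 1. The algorithm merges groups of points greedily, in the style of [8], and represents each group by a random member, as in [13]. To handle both budgets, we express feasibility through a concave family of potentials, of which only logarithmically many need to be reduced.

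**Theorem 7** *Suppose that minimum $k$-union with at most $n$ sets has a polynomial-time $\rho(n)$-approximation, possibly randomized. Then a randomized polynomial-time algorithm returns a feasible clustering whose span is $O(\rho(n)\log^2n)\,\mathrm{OPT}$ with probability at least $1/2$.*

Proof. Write $\rho=\rho(n)$. If the given algorithm is randomized, we repeat each call until the probability that any call fails is below $1/10$, and we assume below that none does.

**Claim 1: let $Q\subseteq[n]$ have positive integer weights $v_j$, and let $k\le v(Q)\le n$. In polynomial time we can find $C\subseteq Q$ with $v(C)\ge k$ whose span is at most $3\rho$ times the least possible.** Let $C^*$ be optimal. The case $\operatorname{span}(C^*)=0$ is checked directly. Otherwise, guess a point $a\in C^*$ and a power of two $U$ with $\operatorname{span}(C^*)\le U\le2\operatorname{span}(C^*)$.

Discard the points $j$ with $\operatorname{span}(\{a,j\})>U$. Represent each gap of length at most $U$ by $\lceil nd\,\ell_g/U\rceil$ elements. For each remaining $j$, take $v_j$ copies of the set of elements representing the gaps that split $\{a,j\}$. The sets coming from $C^*$ have a union of size at most $nd\operatorname{span}(C^*)/U+nd$.

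Run the given algorithm, and let $C$ consist of the points with a chosen copy. Then $v(C)\ge k$ and, by (1),
$$\operatorname{span}(C)\le\operatorname{span}(C\cup\{a\})\le\rho\,(\operatorname{span}(C^*)+U)\le3\rho\operatorname{span}(C^*).\quad ◇$$

We maintain a partition $\mathcal P$ of $[n]$, starting from the singletons, and we only merge parts. For $\tau\in[n]$, define
$$\Delta_\tau=\sum_{P\in\mathcal P}\min\{|P|,\tau\}-p\tau-q.$$
This quantity is concave in $\tau$ and never increases under merging.

If $\Delta_\tau\le0$ for every $\tau$, then the $p$ largest parts form a feasible clustering. This is clear if there are at most $p$ parts. Otherwise, let $\tau$ be the size of the $p$-th largest part. Then $\Delta_\tau+q$ is the number of points outside the $p$ largest parts.

**Claim 2: for a given $\tau$, we can reach $\Delta_\tau\le0$ by a sequence of merging rounds. Each round fails with probability at most $e^{-n}$, and if none fails, the span of $\mathcal P$ grows by at most $3\rho(1+\ln n)\mathrm{OPT}$.** Suppose that $\Delta=\Delta_\tau>0$. Choose a uniform representative from each part $P$ and give it weight $\min\{|P|,\tau\}$. Let $Q$ be the set of representatives, so $v(Q)=\Delta+p\tau+q$.

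Let $O$ be the set of outliers of an optimal clustering $\mathcal C^*$. Then
$$\mathbb E[v(Q\cap O)]=\sum_{P\in\mathcal P}\min\{|P|,\tau\}\frac{|P\cap O|}{|P|}\le q.$$
The weight is an integer, so $v(Q\cap O)\le q$ with probability at least $1/(q+1)\ge1/n$. In this event,
$$\sum_{C\in\mathcal C^*}\max\{0,\,v(C\cap Q)-\tau\}\ge v(Q)-q-p\tau=\Delta.$$
The sum remains at least $\Delta$ if every term is truncated at $\Delta$. By averaging, there are $C\in\mathcal C^*$ and $b\in[\Delta]$ with $v(C\cap Q)\ge\tau+b$ and $\operatorname{span}(C\cap Q)\le b\,\mathrm{OPT}/\Delta$.

In one round we take $n^2$ independent samples $Q$. For each sample and each $b\in[\Delta]$, we apply Claim 1 with $k=\tau+b$. We keep the output $C$ and the value $b$ that minimize $\operatorname{span}(C)/b$. With probability at least $1-e^{-n}$,
$$\operatorname{span}(C)\le3\rho\,\frac b\Delta\,\mathrm{OPT}.$$

We merge the parts represented in $C$. This lowers $\Delta_\tau$ by $v(C)-\tau\ge b$. A gap that splits the merged part splits either $C$ or one of the old parts, so the span of $\mathcal P$ grows by at most $\operatorname{span}(C)$. Since $\Delta_\tau\le n$ initially, the ratios $b/\Delta$ add up to at most $1+\ln n$. ◇

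By concavity, $I=\{\tau\in[n]:\Delta_\tau>0\}$ is an interval. Apply Claim 2 to its median. The new set $I$ is a subinterval that avoids this median, so it has at most half the size. After at most $1+\log_2n$ applications $I$ is empty, and we return the $p$ largest parts.

Every round merges at least two parts, so there are fewer than $n$ rounds in total. The probability of any failure is at most $ne^{-n}+1/10<1/2$. □

Chlamtáč, Dinitz, and Makarychev [2] give a polynomial-time $O(n^{1/4+\varepsilon})$-approximation for minimum $k$-union with $n$ sets, for every fixed $\varepsilon>0$.

**Corollary 3** *For every fixed $\varepsilon>0$, the clustering problem has a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation for arbitrary $d$, $p$, and $q$.*

By Theorem 1, an exponent below $1/4$ would give the same exponent for minimum $k$-union, even if it were obtained only for instances without outliers.

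## 6 Concluding remarks

The linear relaxation (6)–(10) gives provable guarantees for the kind of heuristic proposed in [12]. If the budgets may be exceeded by constant factors, then under SSEH and P $\ne$ NP its threshold rounding attains every triple of constants that any polynomial algorithm can attain. If the budgets are strict, the same relaxation combined with random cuts gives an approximation scheme whose exponential cost depends only on the dimension and the accuracy.

We have not tested these algorithms. The constants in Algorithm 1 were chosen to simplify the proof and are too large for direct use. On the other hand, Theorem 4 only requires solving two linear programs and comparing three clusterings, so it would be simple to evaluate within the methods of [4, 12].

Three questions remain open. The first is whether Theorem 6 can be derandomized within the same time bound. The second is whether the exponential dependence on $d$ is needed for constant $\varepsilon$, since Proposition 1 only addresses small $\varepsilon$. The third is whether the factor $\log^2n$ in Theorem 7 can be replaced by a constant.
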